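# Budgeted Sequence Submodular Maximization Is Hard to Approximate within a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted sequence submodular maximization (BSSM) asks for an affordable sequence of items that maximizes a monotone submodular function of the edges it induces in a graph. In the worst case, all known guarantees for BSSM decay at least polynomially in the number $n$ of items. The known worst-case hardness results are subpolynomial in $n$ and rest on complexity assumptions. We prove, with no assumption, that a polynomial loss is necessary: an algorithm with approximation ratio $n^{-1/75}$ must make $n^{\Omega(\log\log n)}$ value queries. This holds for unit costs, bipartite acyclic graphs and unlimited computation. A polynomial loss remains if the algorithm may exceed the budget by a small polynomial factor. Hence the best ratio attainable with polynomially many queries is $n^{-\Theta(1)}$. The proof hides one diagonal of a tensor power of a fixed graph inside a submodular function. We extend the bound to every polynomial budget size, and give a computational version for utilities specified by circuits.

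## 1 Introduction

Submodular functions are popular models of utility because they can be optimized well. Under a budget, a monotone submodular set function can be maximized in polynomial time with ratio $1-e^{-1}$ [Sviridenko, 2004].

In some applications the order of the items also matters. For example, a course in statistics is worth more to a student who has already taken probability. Tschiatschek et al. [2017] model such effects with a directed graph on the items. A sequence collects the edges that agree with its order, and a submodular function evaluates these edges. Chen et al. [2022] add item costs and a budget, and call the resulting problem BSSM.

The guarantees for sequences are much weaker than those for sets. With unit costs, greedy algorithms have ratio $\Omega(1/d)$, where the maximum degree $d$ can be linear in $n$ [Tschiatschek *et al.*, 2017; Mitrovic *et al.*, 2018]. The bounds of Chen et al. for their algorithms GBM and POBM decay exponentially in the number of affordable items. Yet POBM is almost optimal in their experiments. This raises the question of whether some efficient algorithm has a ratio such as $1/\mathrm{polylog}\,n$, or at least $n^{-o(1)}$.

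The evidence against such an algorithm has come from Densest $k$-Subgraph (D$k$S), the special case in which the utility counts edges. From it, Mitrovic et al. [2019] deduced a hardness factor of $n^{1/(\log\log n)^c}$ under the Exponential Time Hypothesis (ETH). This route has two limits. Polynomial hardness of D$k$S under a worst-case assumption is a long-standing open problem. Also, a modular utility can be learned with one query per edge, so it cannot give a superpolynomial query lower bound.

In this paper, we answer the question negatively by using the submodularity of the utility. We construct a graph with superpolynomially many dense subgraphs, and a public utility under which all feasible sequences have low value. We then restore the value of one secret dense subgraph. The change preserves submodularity, and any fixed query detects it with probability $n^{-\omega(1)}$.

Our contributions are as follows. First, we prove an unconditional hardness factor of $n^{1/75}$ (Theorems 1 and 2). To our knowledge, this is the first unconditional polynomial inapproximability bound for sequence submodular maximization, with or without costs. Second, we determine the best ratio for unit costs, up to the constant in the exponent, at every polynomial budget size (Theorem 3). Third, we show that a polynomial-time algorithm with ratio $n^{-1/75}$ for utilities given by circuits would make Clique randomized fixed-parameter tractable (Theorem 4). All proofs are in the Appendix.

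## 2 Related Works

**Sequence Submodular Maximization.** The graph model of Tschiatschek et al. [2017] was extended to general graphs and hypergraphs by Mitrovic et al. [2018], and to adaptive selection by Mitrovic et al. [2019]. Qian et al. [2018] applied Pareto optimization to it, and Chen et al. [2022] treated non-uniform costs. The algorithms OMEGA, POSEQSEL, GBM and POBM from these works access the utility only by evaluating it, so our query bound applies to them.

**Densest Subgraphs.** D$k$S can be approximated within a factor $O(n^{1/4+\varepsilon})$ [Bhaskara *et al.*, 2010]. Polynomial hardness follows from conjectures about planted random instances, and is supported by integrality gaps [Bhaskara *et al.*, 2012]. The bound of Mitrovic et al. [2019] uses the theorem of Manurangsi [2017]. A recent revision of that work reports that ETH has been refuted, and proves a factor $2^{(\log n)^{1-\varepsilon}}$ under a weaker hypothesis [Manurangsi, 2026]. Both factors are $n^{o(1)}$.

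**Lower Bounds for Value Queries.** Comparing a public function with a randomly planted one is the standard method [Nemhauser and Wolsey, 1978; Feige *et al.*, 2011; Vondrák, 2013]. It gives polynomial bounds for learning, for constrained minimization, and for submodular cost constraints [Goemans *et al.*, 2009; Svitkina and Fleischer, 2011; Iyer and Bilmes, 2013]. Those constructions hide a set of unusually low value. We must instead hide a high value in a known family of feasible sets. The closest construction is that of Balcan and Harvey [2011], who lower the rank of superpolynomially many nearly disjoint sets in a matroid. The dense subgraphs in our instances overlap heavily, so we need a different mechanism.

We borrow four ideas. Formula (3) below is a variant of the matroid induced by a submodular function [Edmonds, 1970]. A strictly concave term that absorbs small violations of submodularity appears in [Vondrák, 2013]. Our use of the chain rule for information resembles correlation rounding [Raghavendra and Tan, 2012]. Turning query hardness into computational hardness by list decoding is due to Dobzinski and Vondrák [2012].

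## 3 Problem Formulation

Let $G=(V,E)$ be a directed graph on $n$ items, and let $h:2^E\to\mathbb R_{\ge0}$ be monotone and submodular. A sequence $s=(s_1,\dots,s_k)$ has utility

$$f(s)=h(E(s)),\qquad E(s)=\{(s_i,s_j)\in E: i\le j\}. \tag{1}$$

Each item has a positive cost, and $C(s)$ is the total cost of the items in $s$. For $U\subseteq V$, we write $E[U]$ for the set of edges with both ends in $U$. Logarithms are to base two.

**Definition 1. BSSM** [Chen *et al.*, 2022]. *Given $G$, $h$, the costs and a budget $\Delta$, maximize $f(s)$ subject to $C(s)\le\Delta$. The optimal value is denoted by $\mathrm{OPT}$.*

**Definition 2. Query Algorithms.** *A query algorithm knows $G$, the costs and $\Delta$, and may ask for $h(F)$ for any $F\subseteq E$. It may be adaptive and randomized, and its computation is unlimited. It has approximation ratio $\rho$ if, on every instance, it returns a feasible sequence with $\mathbb E[f(s)]\ge\rho\cdot\mathrm{OPT}$.*

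Each edge of an optimal sequence is affordable on its own, and $h$ is subadditive. Thus the best affordable edge gives ratio $n^{-2}$. Our main theorem shows that only the constant in this exponent can be improved.

**Theorem 1.** *There is a constant $\kappa>0$ such that the following holds for all sufficiently large $n$. There are a bipartite DAG on $n$ items of unit cost, a budget $\Delta$, and a distribution over monotone submodular utilities, on which every algorithm making at most $n^{\kappa\log\log n}$ queries outputs a sequence $s$, feasible or not, with*

$$f(s)\le \tfrac12\,n^{-1/75}\cdot\frac{C(s)}{\Delta}\cdot \mathrm{OPT} \tag{2}$$

*with probability at least $1-n^{-\kappa\log\log n}$. In particular, no such algorithm has approximation ratio $n^{-1/75}$.*

## 4 The Hard Instances

In this section, we construct a graph, a public utility $h_0$, and a family of planted utilities $h_M$.

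**The graph.** Fix the constant $q=2^{20000}$ and an alphabet $\Sigma$ of size $q^4$. Give each symbol $a\in\Sigma$ a set $N_0(a)\subseteq\Sigma$ of size $q^3$, so that the following holds.

> **(P)** For $1\le j\le4$, any $j$ distinct symbols lie together in $N_0(a)$ for at most $q^{4-j+0.001}$ symbols $a$.

Lemma 1 shows that such sets exist. Let $\ell$ be a large integer and put $Q=q^\ell$. The item set is $V=L\cup R$, where $L$ and $R$ are disjoint copies of $\Sigma^{2\ell}$. Thus $|V|=2Q^8$. There is an edge from $u\in L$ to $w\in R$ when $w_i\in N_0(u_i)$ for all $i$. We write $N(u)$ for the set of out-neighbors of $u$.

**The hidden solution.** A *pairing* $M$ is a perfect matching between the coordinates $\{1,\dots,\ell\}$ and $\{\ell+1,\dots,2\ell\}$. An item $v$ *splits* a pair $\{i,j\}\in M$ if $v_i\ne v_j$. Let $\sigma_M(v)$ be the number of pairs that $v$ splits.

Let $L_M\subseteq L$ and $R_M\subseteq R$ consist of the items that split no pair. Each of these sets has $Q^4$ items, and each $u\in L_M$ has exactly $Q^3$ neighbors in $R_M$. The hidden sequence lists $L_M$ and then $R_M$. It has $2Q^4$ items and induces $Q^7$ edges.

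**The public utility.** For a *price function* $p:2^V\to\mathbb R_{\ge0}$, define

$$h_p(F)=\min_{U\subseteq V}\big\{\,p(U)+|F\setminus E[U]|\,\big\}. \tag{3}$$

That is, we buy a set $U$ of items, and pay one unit for each edge of $F$ not contained in it. Prices serve only to define the utility. The item costs in the BSSM instance are all one.

We use the parameters

$$D=Q^{2.892},\quad B=Q^{4.111},\quad \alpha=Q^{-2.891},\quad \beta=18\alpha^2,\quad \gamma=Q^{-4.11},\quad \theta=Q^{-9}.$$

Let $\psi(t)=t-t^2/(4B)$ for $0\le t\le2B$, and $\psi(t)=B$ for $t\ge2B$. This function is concave and nondecreasing, and $0\le\psi(t)\le t$. The public price and utility are

$$p_0(U)=D|U|+D\,\psi(|U\cap R|),\qquad h_0=h_{p_0}. \tag{4}$$

Under $h_0$, a sequence is worth at most $2D$ per item. This is polynomially less than the $Q^3/2$ edges per item of the hidden sequence.

**The planted utilities.** Fix a pairing $M$. For $w,w'\in R$, put

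$$\tau_M(w,w')=\sum_{\{i,j\}\in M}\big|\{w_i,w_j,w'_i,w'_j\}\big|.$$

Call $w\in R$ *far* if $\sigma_M(w)\ge0.479\,\ell$. Call two distinct items $w,w'\in R$ *similar* if $\tau_M(w,w')\le2.44\,\ell$.

For $u\in L_M$, let $P_u$ be the set of far items in $N(u)$. Let $e_u(U)$ be the number of unordered similar pairs inside $U\cap P_u$. Define

$$g_u(U)=(1-\alpha)^{|U\cap P_u|}\,(1-\beta)^{e_u(U)}\,(1-\gamma)^{|U\cap R|},\qquad \phi_u(U)=\max\{g_u(U)-\theta,\,0\}. \tag{5}$$

The planted price and utility are

$$p_M(U)=p_0(U)+Q^3\sum_{u\in U\cap L_M}\phi_u(U),\qquad h_M=h_{p_M}. \tag{6}$$

The idea is as follows. Each item of $L_M$ carries a surcharge, which restores the value of the hidden sequence. The surcharge is waived when the item is bought together with many far neighbors. In a minimizer of (3) for the public price, every item bought from $L$ has at least $D$ bought neighbors. If these were chosen without knowledge of $M$, many of them are far. So a typical query pays no surcharge at all.

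The waiver by itself violates submodularity. For two similar items, the second factor in (5) cancels the main part of the violation. Two items that are not similar have few common neighbors in $L_M$, so their violation is small enough for $\psi$ to absorb. The third factor turns the surcharge off before $\psi$ becomes flat.

The next theorem makes this precise. Put $r=\lceil\ell/1000\rceil$.

**Theorem 2.** *For all sufficiently large $\ell$, the following hold.*

*(a) The function $h_0$ and all functions $h_M$ are monotone, submodular, and zero on the empty set.*

*(b) For every $U\subseteq V$, we have $h_0(E[U])\le2D|U|$.*

*(c) For every pairing $M$, we have $h_M(E[L_M\cup R_M])\ge Q^7/2$.*

*(d) For every $F\subseteq E$, there is a family $\mathcal Y(F)$ of at most $Q^{11}$ sets, each consisting of $r$ disjoint pairs of coordinates, such that $h_M(F)=h_0(F)$ whenever $M$ contains no member of $\mathcal Y(F)$.*

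*(e) Given $F$, one can compute $h_0(F)$ and $\mathcal Y(F)$ in time $Q^{O(1)}$. Given also $M$, one can compute $h_M(F)$ in time $Q^{O(1)}$.*

A random pairing contains $r$ given pairs with probability $2^{-\Omega(\ell\log\ell)}$, while the graph has size $2^{O(\ell)}$. This difference gives the superpolynomial query bound.

## 5 Other Budgets and Explicit Utilities

The instances of Theorem 1 have $\Delta=\Theta(\sqrt n)$. The same phenomenon occurs at every polynomial budget size.

**Theorem 3.** *Fix $0<\varepsilon<1/2$. Consider unit costs and an integer budget with $n^\varepsilon\le\Delta\le n^{1-\varepsilon}$, and put $m=\min\{\Delta,n/\Delta\}$. Ratio $\Omega(m^{-2})$ is attainable in polynomial time. For sufficiently large $n$, no algorithm with polynomially many queries has ratio $m^{-1/38}$.*

Next, suppose that the utility is given in full, as a Boolean circuit that outputs $h(F)$ in binary and is promised to compute a monotone submodular function.

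**Theorem 4.** *Suppose that a randomized polynomial-time algorithm has ratio $n^{-1/75}$ for such utilities on bipartite DAGs with unit costs. Then satisfiability of Boolean circuits with $N$ inputs and size $S$ can be decided in randomized time $2^{O(N/\log N)}S^{O(1)}$. In particular, Clique parameterized by the solution size has a randomized fixed-parameter algorithm.*

For comparison, the 3SAT algorithm reported in [Manurangsi, 2026] takes time $2^{O(N\log\log N/\sqrt{\log N})}$. The conclusion of Theorem 4 has a smaller exponent and applies to arbitrary circuits.

**Remarks.** Theorem 1 counts queries, however they are scheduled. It therefore covers POBM with any polynomial number of iterations. It also covers any parallel version with polynomial total work, a direction suggested by Chen et al. [2022]. By (2), an algorithm that may spend $n^{1/150}\Delta$ still loses a factor $n^{1/150}$ against the optimum for budget $\Delta$.

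The results are asymptotic, and the constants in the construction are very large. We do not claim that $1/75$ is the best exponent. The results concern general monotone submodular utilities, and give no new hardness for D$k$S or for the coverage utilities used in experiments.

## 6 Conclusion

We have shown that the best approximation ratio for BSSM with polynomially many value queries is $n^{-\Theta(1)}$, already for unit costs on bipartite DAGs. Guarantees of the form $n^{-o(1)}$ must therefore restrict the instances, for example through the graph, the budget or the utility. Two questions remain open: the exact exponent, and whether a polynomial loss persists with exponentially many queries.

## 7 Appendix

Throughout, $q$ is fixed and $\ell$ is sufficiently large.

### 7.1 Proof of Theorem 1

**Proof.** We use Theorem 2, which is proved in Section 7.2. Take the largest $\ell$ with $2Q^8\le n$, and add isolated items until the graph has $n$ items. Then $n=\Theta(Q^8)$ and $\ell=\Theta(\log n)$. Set $\Delta=2Q^4$, and let the utility be $h_M$ for a uniformly random pairing $M$. The hidden sequence is feasible, so $\mathrm{OPT}\ge Q^7/2$ by Theorem 2(c).

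The pairing $M$ contains $r$ given disjoint pairs with probability at most $(\ell-r)!/\ell!\le1/r!$. Moreover, $\log r!=\Omega(\log n\log\log n)$. By Theorem 2(d), there is a constant $\kappa>0$ such that every fixed $F\subseteq E$ satisfies

$$\Pr_M[h_M(F)\ne h_0(F)]\le \frac{Q^{11}}{r!}\le n^{-3\kappa\log\log n}. \tag{7}$$

Fix the random choices of the algorithm and run it on $h_0$. Its queries and its output $s$ do not depend on $M$. Apply (7) to each query and to $E(s)$. By a union bound, $h_M$ agrees with $h_0$ on all these sets with probability at least $1-n^{-\kappa\log\log n}$.

In that event, induction on the queries shows that the run on $h_M$ is the same as the run on $h_0$. By monotonicity and Theorem 2(b),

$$f(s)=h_0(E(s))\le2D\,C(s)=4Q^{6.892}\,\frac{C(s)}\Delta\le8Q^{-0.108}\,\frac{C(s)}\Delta\,\mathrm{OPT}.$$

Since $0.108/8>1/75$, this gives (2) for large $n$. The probability bound is preserved when we average over the random choices of the algorithm.

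If the output is always feasible, the expectation of $f(s)/\mathrm{OPT}$ is at most $\frac12n^{-1/75}+n^{-\kappa\log\log n}<n^{-1/75}$. Hence the algorithm fails to achieve ratio $n^{-1/75}$ on some $h_M$. ■

### 7.2 Proof of Theorem 2

We first prove four lemmas. The first supplies the base graph.

**Lemma 1.** *There are sets $N_0(a)\subseteq\Sigma$ of size $q^3$ that satisfy (P).*

**Proof.** Choose the sets independently and uniformly. A given set of $j$ symbols lies in $N_0(a)$ with probability at most $q^{-j}$. The number of such $a$ is therefore binomial, with mean at most $\mu=q^{4-j}\ge1$.

Since $q^{0.001}=2^{20}$, this number reaches $t=q^{0.001}\mu$ with probability at most $(e\mu/t)^t\le2^{-2^{20}}$. There are at most $4q^{16}=2^{320002}$ sets of symbols to consider, and $320002<2^{20}$. A union bound proves the lemma. ■

**Lemma 2.** *For every pairing $M$, the following hold.*

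*(i) A far item has at most $Q^{2.522}$ in-neighbors in $L_M$.*

*(ii) Two distinct items of $R$ that are not similar have at most $Q^{1.561}$ common in-neighbors in $L_M$.*

*(iii) If $u\in L$ and $w$ is far, at most $Q^{2.884}$ items of $N(u)$ are similar to $w$.*

**Proof.** An item of $L_M$ is specified by one symbol $a$ for each pair $\{i,j\}\in M$. It is adjacent to $w$ exactly when $w_i,w_j\in N_0(a)$ for each pair. Multiplying the bounds in (P) over the pairs, $w$ has at most $Q^{3.001}q^{-\sigma_M(w)}$ in-neighbors in $L_M$. In the same way, $w$ and $w'$ have at most $Q^{4.001}q^{-\tau_M(w,w')}$ common in-neighbors in $L_M$. This proves (i) and (ii).

For (iii), let $w'\in N(u)$ be similar to $w$, and consider a pair $\{i,j\}\in M$ with $i<j$. Call $i$ *fresh* if $w'_i\notin\{w_i,w_j\}$. Call $j$ *fresh* if $w'_j\notin\{w_i,w_j,w'_i\}$. The total number of fresh coordinates is

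$$\tau_M(w,w')-\ell-\sigma_M(w)\le(2.44-1-0.479)\ell=0.961\,\ell.$$

To specify $w'$, first say for each coordinate that it is fresh, or say which of the listed symbols it repeats. There are at most $3\cdot4=12$ options per pair. Then give the symbol at each fresh coordinate. Each has at most $q^3$ options, because $w'\in N(u)$. The number of possible $w'$ is thus at most $12^\ell Q^{2.883}\le Q^{2.884}$. ■

The next lemma says that a large set of neighbors contains many far items, unless $M$ uses many pairs from a short list determined by the set.

**Lemma 3.** *Let $u\in L$ and $A\subseteq N(u)$ with $|A|\ge D$. There is a set $Z(A)$ of at most $3\log Q$ pairs of coordinates with the following property. For every pairing $M$ with $|M\cap Z(A)|<r$, at least $|A|/1000$ items of $A$ are far.*

**Proof.** Let $X$ be uniform on $A$, and put $\lambda=\log q^3=60000$. We write $H$ for entropy and $I$ for mutual information. Each $X_i$ lies in $N_0(u_i)$, so it takes at most $2^\lambda$ values.

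We have $H(X)\ge\log D=0.964\,\lambda\ell$. Hence one of the two halves $J$ of the coordinates satisfies $H(X_J)\ge0.482\,\lambda\ell$. For $i\in J$, let $X_{<i}$ denote the coordinates of $X_J$ before $i$. Define

$$Z(A)=\big\{\{i,j\}: i\in J,\ j\notin J,\ I(X_i;X_j\mid X_{<i})>1\big\}.$$

For each $j\notin J$, the chain rule gives

$$\sum_{i\in J}I(X_i;X_j\mid X_{<i})=I(X_J;X_j)\le\lambda.$$

Therefore $|Z(A)|\le\lambda\ell=3\log Q$.

Now let $\{i,j\}\in M$ with $i\in J$. If this pair is not in $Z(A)$, Fano's inequality gives

$$H(X_i\mid X_{<i})\le I(X_i;X_j\mid X_{<i})+H(X_i\mid X_j)\le2+\lambda\Pr[X_i\ne X_j].$$

For the remaining pairs, we use $H(X_i\mid X_{<i})\le\lambda$. There are at most $r-1<\ell/1000$ of them. Summing over $i\in J$,

$$0.482\,\lambda\ell\le2\ell+\lambda\,\mathbb E[\sigma_M(X)]+0.001\,\lambda\ell.$$

Since $2/\lambda\le0.001$, we obtain $\mathbb E[\sigma_M(X)]\ge0.48\,\ell$. On the other hand, $\sigma_M\le\ell$ gives

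$$\mathbb E[\sigma_M(X)]\le0.479\,\ell+\ell\Pr[X\text{ is far}].$$

Thus $X$ is far with probability at least $0.001$. ■

**Lemma 4.** *The functions $p_0$ and $p_M$ are submodular on $2^V$.*

**Proof.** The claim for $p_0$ follows from the concavity of $\psi$. For a set function $g$ and distinct $v,v'\notin U$, write

$$\partial g=g(U\cup\{v,v'\})-g(U\cup\{v\})-g(U\cup\{v'\})+g(U).$$

It suffices to show $\partial p_M\le0$ for all $U,v,v'$. Note that each $\phi_u$ is nonincreasing and depends only on $U\cap R$.

*Case 1: $v,v'\in L$.* When $U\cap R$ is fixed, $p_M$ is modular in $U\cap L$. So $\partial p_M=0$.

*Case 2: $v\in L$ and $v'\in R$.* If $v\notin L_M$, then $\partial p_M=0$. Otherwise, $\partial p_M=Q^3\big(\phi_v(U\cup\{v'\})-\phi_v(U)\big)\le0$.

*Case 3: $v,v'\in R$ and $|U\cap R|\ge B$.* We have $(1-\gamma)^B\le\exp(-Q^{0.001})\le\theta$. Hence every $\phi_u$ vanishes on $U$ and its supersets, and $\partial p_M=\partial p_0\le0$.

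*Case 4: $v,v'\in R$ and $|U\cap R|<B$.* All four arguments of $\psi$ lie in its quadratic range, so

$$\partial p_0=-\frac D{2B}=-\tfrac12Q^{-1.219}. \tag{8}$$

Fix $u\in L_M$. For $w\in R\setminus U$, define $x_w\ge0$ by $g_u(U\cup\{w\})=(1-x_w)g_u(U)$. If $w\in P_u$, adding $w$ increases $e_u$ by at most $Q^{2.884}$, by Lemma 2(iii). Also, $\gamma\le\alpha$ and $\beta Q^{2.884}=18\alpha Q^{-0.007}\le\alpha$. Therefore, for a set $U$ of any size,

$$x_w=\gamma\ \text{ if } w\notin P_u,\qquad x_w\le\alpha+\beta Q^{2.884}+\gamma\le3\alpha\ \text{ if }w\in P_u. \tag{9}$$

Let $\chi=1$ if $v$ and $v'$ are similar and both lie in $P_u$, and let $\chi=0$ otherwise. By (5),

$$g_u(U\cup\{v,v'\})=(1-x_v)(1-x_{v'})(1-\beta\chi)\,g_u(U).$$

It follows that

$$\partial g_u=g_u(U)\,\big[x_vx_{v'}-\beta\chi(1-x_v)(1-x_{v'})\big].$$

We use $0\le g_u\le1$ and divide the items $u\in L_M$ into three groups.

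- Both $v$ and $v'$ lie in $P_u$. If they are similar, the bracket is at most $9\alpha^2-18\alpha^2(1-3\alpha)^2\le0$. If they are not, then $\partial g_u\le9\alpha^2$, and there are at most $Q^{1.561}$ such $u$ by Lemma 2(ii).
- Exactly one of $v,v'$ lies in $P_u$. Then $\partial g_u\le3\alpha\gamma$, and there are at most $2Q^{2.522}$ such $u$ by Lemma 2(i).
- Neither lies in $P_u$. Then $\partial g_u\le\gamma^2$, and there are at most $Q^4$ such $u$.

Finally, $\phi_u=g_u-\min\{g_u,\theta\}$, and the subtracted term lies in $[0,\theta]$. Thus $\partial\phi_u\le\partial g_u+2\theta$. Altogether,

$$\begin{aligned}
\partial p_M-\partial p_0&\le Q^3\big(9\alpha^2Q^{1.561}+6\alpha\gamma Q^{2.522}+\gamma^2Q^4+2\theta Q^4\big)\\
&=9Q^{-1.221}+6Q^{-1.479}+Q^{-1.22}+2Q^{-2}\\
&\le\tfrac12Q^{-1.219}.
\end{aligned}$$

Together with (8), this gives $\partial p_M\le0$. ■

**We now prove the five parts of Theorem 2.**

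**Proof.** *(a)* Let $p$ be $p_0$ or $p_M$. Since $p\ge0$ and $p(\emptyset)=0$, we have $h_p(\emptyset)=0$. Monotonicity is immediate from (3).

Let $U_1,U_2$ attain the minimum in (3) for $F_1,F_2$, and put $W_i=F_i\cap E[U_i]$. Then

$$(F_1\cap F_2)\cap E[U_1\cap U_2]=W_1\cap W_2,\qquad (F_1\cup F_2)\cap E[U_1\cup U_2]\supseteq W_1\cup W_2.$$

Use $U_1\cup U_2$ in (3) for $F_1\cup F_2$, and $U_1\cap U_2$ for $F_1\cap F_2$. By Lemma 4,

$$\begin{aligned}
h_p(F_1\cup F_2)+h_p(F_1\cap F_2)&\le p(U_1\cup U_2)+p(U_1\cap U_2)+|F_1|+|F_2|-|W_1|-|W_2|\\
&\le h_p(F_1)+h_p(F_2).
\end{aligned}$$

*(b)* Using $U$ itself in (3) gives $h_0(E[U])\le p_0(U)\le2D|U|$.

*(c)* Put $K=E[L_M\cup R_M]$, and consider any $U\subseteq V$. If $|U|\ge Q^{4.108}$, then $p_M(U)\ge D|U|\ge Q^7$. So assume $|U|<Q^{4.108}$.

Each $u\in L_M\setminus U$ contributes $Q^3$ edges to $K\setminus E[U]$. Each $u\in L_M\cap U$ contributes $Q^3\phi_u(U)$ to $p_M(U)$. Since $\phi_u\le1$,

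$$p_M(U)+|K\setminus E[U]|\ge Q^3\sum_{u\in L_M}\phi_u(U).$$

Adding the items of $U\cap R$ one at a time and applying (9) gives

$$g_u(U)\ge1-\gamma|U|-3\alpha|U\cap P_u|.$$

By Lemma 2(i), $\sum_{u\in L_M}|U\cap P_u|\le|U|\,Q^{2.522}\le Q^{6.63}$. Hence

$$\sum_{u\in L_M}\phi_u(U)\ge Q^4\big(1-\theta-Q^{-0.002}\big)-3Q^{3.739}\ge Q^4/2.$$

Thus every $U$ gives a value of at least $Q^7/2$ in (3).

*(d)* Fix a set $U$ attaining the minimum in (3) for $h_0(F)$. This set does not depend on $M$. For $u\in U\cap L$, put $A_u=U\cap N(u)$. Removing $u$ from $U$ lowers $p_0$ by $D$, and raises $|F\setminus E[U]|$ by at most $|A_u|$. Since $U$ is a minimizer, $|A_u|\ge D$.

Let $\mathcal Y(F)$ consist of all sets of $r$ disjoint pairs that are contained in $Z(A_u)$ for some $u\in U\cap L$. By Lemma 3, its size is at most $Q^8\cdot2^{3\log Q}=Q^{11}$.

Suppose that $M$ contains no member of $\mathcal Y(F)$. Then $|M\cap Z(A_u)|<r$ for all $u\in U\cap L$. For each $u\in U\cap L_M$, Lemma 3 gives $|U\cap P_u|\ge D/1000$, and so

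$$g_u(U)\le\exp(-\alpha D/1000)=\exp(-Q^{0.001}/1000)\le\theta.$$

Hence $p_M(U)=p_0(U)$, and $h_M(F)\le h_0(F)$. The reverse inequality holds because $p_M\ge p_0$.

*(e)* By the choice of $q$, all parameters are dyadic rationals with $O(\log Q)$ bits. The exponents in (5) are at most $Q^{16}$. So the values of $p_0$ and $p_M$ are dyadic rationals with $Q^{O(1)}$ bits, and can be computed exactly in time $Q^{O(1)}$.

For fixed $F$, the expression minimized in (3) is submodular in $U$, by the calculation in (a). A rational-valued submodular function with an evaluation oracle can be minimized in time polynomial in the size of its ground set and the bit length of its values [Grötschel *et al.*, 1981]. This computes $h_0(F)$ and $h_M(F)$. We take the set $U$ in (d) to be the minimizer returned by this algorithm.

It remains to compute $Z(A)$. Every probability involved is a count divided by $|A|$. So $|A|$ times any of the entropies or mutual informations in Lemma 3 is the logarithm of an explicit rational number with $O(|A|\log|A|)$ bits. We can therefore select the half $J$ of larger entropy, and test membership in $Z(A)$, exactly and in polynomial time. Enumerating subsets then gives $\mathcal Y(F)$. ■

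### 7.3 Proof of Theorem 3

**Proof.** We first give the algorithm. An optimal sequence induces at most $\Delta^2$ edges, so the best single edge has value at least $\mathrm{OPT}/\Delta^2$.

Next, divide the items into $O(n/\Delta)$ groups of size at most $\Delta/2$. Every edge lies within the union of two groups. By subadditivity, one such union $W$ has $h(E[W])=\Omega((\Delta/n)^2)\,\mathrm{OPT}$. Any ordering of $W$ and its reverse together induce all of $E[W]$, so one of them has value at least $h(E[W])/2$. The best of all these candidates has ratio $\Omega(m^{-2})$.

For the lower bound, take the largest $\ell$ with $2Q^4\le m$. Then $Q=\Theta(m^{1/4})$ and $\ell=\Theta(\log n)$. Use

$$t=\lfloor\Delta/(2Q^4)\rfloor\ge\Delta/(4Q^4)$$

disjoint copies of the graph. They have $2Q^8t\le Q^4\Delta\le n$ items, and we add isolated items to reach $n$.

The public utility is the sum of $h_0$ over the copies. The planted utility is the sum of $h_M$ over the copies, for one uniformly random $M$. By Theorem 2, the planted optimum is at least $tQ^7/2\ge\Delta Q^3/8$, and every feasible sequence has public value at most $2D\Delta$.

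A fixed query distinguishes the two utilities with probability at most $tQ^{11}/r!=n^{-\omega(1)}$. As in Section 7.1, an algorithm with polynomially many queries has ratio at most

$$16Q^{-0.108}+n^{-\omega(1)}=O(m^{-0.027}).$$

Since $0.027>1/38$, the theorem follows. ■

### 7.4 Proof of Theorem 4

**Proof.** We use the isolation theorem of Valiant and Vazirani [1986]. In randomized polynomial time, it transforms a circuit with $N$ inputs into a circuit $\varphi$ on the same inputs. If the original circuit is unsatisfiable, so is $\varphi$. Otherwise, $\varphi$ has exactly one satisfying assignment with probability $\Omega(1/N)$.

Let $\ell$ be the smallest sufficiently large power of two with $r\log\ell\ge N$. Then $\ell=O(N/\log N)$. Add inputs that $\varphi$ forces to be zero, so that it has exactly $r\log\ell$ inputs. We regard an assignment $x$ as a polynomial of degree less than $r$ over the field $\mathbb F_\ell$. We number the field elements $1,\dots,\ell$.

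To each $x$ we associate a pairing $M(x)$. Sort the indices $i=1,\dots,\ell$ by the value $x(i)$, breaking ties by index. Pair $i$ with $\ell+j$ if $i$ lands in position $j$. If $z_1\le\dots\le z_\ell$ is the sorted list of values, then

$$\{i,\ell+j\}\in M(x)\quad\Longrightarrow\quad x(i)=z_j. \tag{10}$$

There are at most $\binom{2\ell-1}{\ell}\le4^\ell$ nondecreasing lists $z$. By (10), the correct list and any $r$ pairs of $M(x)$ determine $x$ by interpolation. Algorithm 1 uses this to define a utility.

---

**Algorithm 1:** Evaluating the Utility

**Input:** An edge set $F$ (the circuit $\varphi$ is fixed)
**Output:** A value $h(F)$

1. Compute $h_0(F)$ and $\mathcal Y(F)$.
2. **For** each $Y\in\mathcal Y(F)$ and each nondecreasing list $z$:
   - find the polynomial $x$ of degree less than $r$ with $x(i)=z_j$ for all $\{i,\ell+j\}\in Y$;
   - **if** $\varphi(x)=1$, **return** $h_{M(x)}(F)$.
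3. **Return** $h_0(F)$.

---

If $\varphi$ is unsatisfiable, Algorithm 1 computes $h_0$. Suppose that $\varphi$ has exactly one satisfying assignment $x^*$. If step 2 finds it, the algorithm returns $h_{M(x^*)}(F)$. If not, then by (10) the pairing $M(x^*)$ contains no member of $\mathcal Y(F)$. The returned value $h_0(F)$ then equals $h_{M(x^*)}(F)$, by Theorem 2(d). So Algorithm 1 computes $h_{M(x^*)}$ on every input.

By Theorem 2(e), Algorithm 1 runs in time $2^{O(\ell)}S^{O(1)}$. We can convert it into a circuit within a bound of the same form. Run the assumed approximation algorithm on this circuit with $n=2Q^8$ and $\Delta=2Q^4$, stopping it at its polynomial time bound. Accept if it returns a feasible sequence of value greater than $4DQ^4$.

If the original circuit is unsatisfiable, Theorem 2(b) shows that we never accept. If $\varphi$ has exactly one satisfying assignment, then $\mathrm{OPT}\ge Q^7/2$. Put $\rho=n^{-1/75}$. The output has value at most $\mathrm{OPT}$ and expected value at least $\rho\,\mathrm{OPT}$. So with probability at least $\rho/2$, its value is at least

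$$\rho\,\mathrm{OPT}/2\ge\rho\,Q^7/4>4DQ^4.$$

Repeating the whole procedure $O(Nn)$ times decides satisfiability with bounded error, in time $2^{O(N/\log N)}S^{O(1)}$.

Finally, a clique of size $k$ in a graph with $v$ vertices can be verified by a circuit of size $v^{O(1)}$ with $k\lceil\log v\rceil$ inputs. The resulting running time is $2^{O(k\log v/\log\log v)}v^{O(1)}$. This is a fixed polynomial in $v$ when $k\le\log\log v$. Otherwise $v<2^{2^k}$, and the time is bounded by a function of $k$. ■
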